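\documentclass[conference]{IEEEtran}

\usepackage{amssymb, amsmath}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Bounding Functions for Stochastic Service Curves: A Single Node with Nonanticipating Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A work-conserving node of constant capacity $C$ is studied, which transmits packets of random length in first in first out (FIFO) order. A theorem of Jiang (2013) states that the node provides the stochastic service curve $Ct$ with the packet length tail $\bar F$ as bounding function. We show that this fails in general, and we determine the smallest bounding function that is valid for all nonanticipating flows. In such a flow, the length of each packet, given its arrival time and the past, has a distribution from a prescribed family. For every service curve $Rt$ with $0<R\le C$, the answer is the value of a covering problem. For a single length distribution with finite mean and $R=C$, it equals $\bar F$ if and only if the distribution is new better than used, and it equals the normalized integrated tail if the failure rate is decreasing. When there is cross traffic with a linear stochastic arrival curve, and the flow remains nonanticipating given that traffic, we find the smallest bounding function that is valid for all work-conserving schedulers, preemptive ones included.
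\end{abstract}

\section{Introduction} \label{sec-1}

Network calculus derives performance guarantees for a packet network from bounds on the traffic that enters it and on the service that its nodes deliver. Its deterministic branch goes back to \cite{Cruz91} and is presented in \cite{Chang00}\cite{NetCal}. In its stochastic branch, {\em stochastic network calculus} (SNC), the bounds may be violated with a controlled probability \cite{SNetCal}\cite{Fidler10}\cite{CiucuS12}. A server is then described by a stochastic service curve and by a {\em bounding function}, which limits the probability that the output falls short of the curve by a given amount.

Even a link of constant capacity $C$ needs such a description, because a packet counts as delivered only after its last bit is sent. Two bounding functions have been proposed for the curve $Ct$. Liebeherr, Burchard and Ciucu \cite{LBC12} used the integrated tail of the packet length distribution, treating the transmissions as a renewal process in equilibrium. Jiang \cite[Theorem 1]{Jiang13} stated that the tail $\bar F$ itself is a bounding function, whatever the arrival times are. As we shall see, both functions can be exceeded by a burst of packets with independent and identically distributed (i.i.d.) lengths. This raises three questions. What is the smallest bounding function when nothing like equilibrium is assumed? When is it $\bar F$? How does it change with a slower service curve or with cross traffic?

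This paper answers these questions for {\em nonanticipating} flows, in which the length of a packet, given its arrival time and the earlier packets, has a distribution from a prescribed family. Specifically:

(i) For every family and every curve $Rt$ with $0<R\le C$, the smallest bounding function at $x$ is the least total weight of translates of $\bar F$ whose sum dominates $v\mapsto\bar F(C(x+v)/R)$, with the same weights for all $F$ in the family (Theorem \ref{th-main}). A peak load constraint $\rho$ multiplies the optimum by exactly $\rho$.

(ii) For one distribution with finite mean and $R=C$, the optimum is $\bar F$ if and only if the distribution is new better than used. It is the normalized integrated tail if the failure rate is decreasing (Theorem \ref{th-closed}). For any one distribution with finite mean and any fixed $R$, the optimum lies between an explicit quantity $\Gamma$ and $(1+o(1))\Gamma\ln(1/\Gamma)/\ln\ln(1/\Gamma)$ as $\Gamma\to0$, and the constant $1$ is best possible (Theorem \ref{th-gamma}). As a complement, the integrated tail bound is proved at all times for stationary input with arbitrarily dependent lengths of finite mean (Theorem \ref{th-stat}).

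(iii) With cross traffic that has a linear stochastic arrival curve, we give bounding functions that hold under every work-conserving scheduler. If the flow is nonanticipating given the cross traffic, our function is the smallest one valid for all such traffic and all such schedulers, preemptive ones included (Theorem \ref{th-cross}).

Sec.~\ref{sec-2} and Sec.~\ref{sec-3} give the model and the known results that we use. Sec.~\ref{sec-4} explains why the statement in \cite{Jiang13} fails and why an additional assumption is needed. The single flow case is solved in Sec.~\ref{sec-5} and cross traffic is added in Sec.~\ref{sec-6}. Examples, related work and conclusions follow in Sec.~\ref{sec-7} to Sec.~\ref{sec-9}.

\section{The System Model and Notation} \label{sec-2}

Time is continuous. The node has capacity $C$ and an unlimited buffer, and it is empty at time $0$. All cumulative processes vanish at times $t\le0$.

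Packet $i=1,2,\dots$ of the {\em traversing flow} has arrival time $a_i$, length $l_i\in(0,\infty)$ and departure time $d_i$. We assume $0<a_1\le a_2\le\cdots$ and $a_i\to\infty$, where $a_i=\infty$ means that the packet is never sent. Packets are served in the order of their indices. The arrival and departure processes are
$$
A(t)=\sum_i l_i\one\{a_i\le t\},\qquad A^*(t)=\sum_i l_i\one\{d_i\le t\}.
$$
If the flow is alone at the node, then
\begin{equation}\label{eq-d}
d_i=\max\{a_i,d_{i-1}\}+l_i/C,\qquad d_0=0 .
\end{equation}

In Sec.~\ref{sec-6} there is also a {\em crossing flow}. Its arrival process $A^c$ is non-decreasing and right-continuous, and may consist of packets or fluid. The amounts transmitted from the two flows by time $t$ are continuous non-decreasing functions $S(t)\le A(t)$ and $S^c(t)\le A^c(t)$, whose sum grows at rate at most $C$. The scheduler is {\em work-conserving} if this rate is exactly $C$ on every interval on which $S+S^c<A+A^c$. It may preempt packets and inspect their lengths. We have $A^*(t)=\Pi(S(t))$, where $\Pi(z)$ is the largest sum $l_1+\dots+l_k$, $k\ge0$, that does not exceed $z$.

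We write $f\otimes g(t)=\inf_{0\le s\le t}\{f(s)+g(t-s)\}$ and $\beta_R(t)=Rt$. For a distribution $F$ on $(0,\infty)$, let $\bar F=1-F$ and
$$
m(u)=\int_0^u\bar F(y)dy,\qquad \bar F_e(x)=\frac1\mu\int_x^\infty\bar F(y)dy,
$$
where the second definition requires the mean $\mu=m(\infty)$ to be finite. The distribution is {\em new better than used} (NBU) if $\bar F(x+v)\le\bar F(x)\bar F(v)$ for all $x,v\ge0$. It has {\em decreasing failure rate} (DFR) if $\bar F$ is positive and log-convex on $[0,\infty)$ \cite{BP75}. The total mass of a measure $w$ is denoted by $|w|$.

\section{Stochastic Network Calculus Basics} \label{sec-3}

\subsection{Models}

We use the traffic and server models of \cite{SNetCal}\cite{Jiang13}.

\begin{definition}
The crossing flow has the virtual backlog centric (v.b.c.) stochastic arrival curve $rt$ with bounding function $\bar F^c$ if
$$
B^c(t)=\sup_{0\le s\le t}\{A^c(t)-A^c(s)-r(t-s)\}
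$$
satisfies $P\{B^c(t)>x\}\le\bar F^c(x)$ for all $t,x\ge0$.
\end{definition}

\begin{definition}
The node provides to the traversing flow the stochastic service curve $\beta_R$ with bounding function $\bar G$ if the {\em deficit}
$$
\Delta(t)=A\otimes\beta_R(t)-A^*(t)
$$
satisfies $P\{\Delta(t)>x\}\le\bar G(x)$ for all $t,x\ge0$.
\end{definition}

\subsection{Related Results}

Imagine that the traversing flow alone is fed to a {\em reference link} of rate $R$. This link transmits packet $i$ during $[s_i,V_i)$, where
\begin{equation}\label{eq-V}
s_i=\max\{a_i,V_{i-1}\},\quad V_i=s_i+l_i/R,\quad V_0=0 .
\end{equation}
Here $V_i$ is the virtual time function used in \cite{Jiang13}. The following is the standard input-output relation of a constant rate link \cite{Chang00}\cite{NetCal}.

\begin{proposition}\label{pr-fluid}
The function $Z_R=A\otimes\beta_R$ counts the bits transmitted by the reference link:
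$$
Z_R(t)=\sum_i\min\{l_i,R(t-s_i)^+\}.
$$
\end{proposition}

We also need some renewal theory. Let $U=\sum_{k\ge0}F^{*k}$ be the renewal measure of $F$, and write $U(y)=U([0,y])$. The forward recurrence time at $v$ is the distance from $v$ to the first renewal after $v$.

\begin{proposition}\label{pr-ren}
Let $F$ have finite mean $\mu$.

(a) $\int_{[0,v]}\bar F(v-y)U(dy)=1$ for $v\ge0$, and $U(y)/y\to1/\mu$ as $y\to\infty$ \cite{Feller71}.

(b) $U(y)\le 2y/m(y)$ for $y>0$ \cite{Erickson73}.

(c) If $\kappa=\mu^{-2}\int y^2F(dy)$ is finite, then $U(y)\le y/\mu+\kappa$ for $y\ge0$ \cite{Lorden70}.

(d) If $F$ is DFR, the forward recurrence time at $v$ is stochastically non-decreasing in $v$ \cite{Brown80}.
\end{proposition}

\section{The Difficulties}\label{sec-4}

In this section there is no cross traffic and $R=C=1$. By Proposition \ref{pr-fluid}, $\Delta(t)$ is the transmitted part of the packet in service at time $t$, as observed in \cite{LBC12}.

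\subsection{A Pitfall}

Theorem 1 of \cite{Jiang13} asserts that
\begin{equation}\label{eq-claim}
P\{\Delta(t)>x\}\le\bar F(x)
\end{equation}
whenever every packet length has a tail equal to, or bounded by, $\bar F$. Its proof bounds $\Delta(t)$ by the length of a packet whose index is random, and then applies $\bar F$ to that length. However, long packets are more likely to be found in service.

For a counterexample, let two packets arrive at time $1$. Their lengths are independent and equal to $1$ or $5$ with probability $1/2$ each. Table \ref{tb1} gives $P\{\Delta(5)>2\}=3/4$, whereas $\bar F(2)=1/2$. The last row shows that the same happens in the slotted model of \cite{Jiang13}, where the infimum in $\otimes$ runs over integers. The cross traffic service curves in \cite[Theorems 3 and 4]{Jiang13} contain (\ref{eq-claim}) as a special case, so they also fail in general.

\begin{table}[htb]
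\centering
\caption{A counterexample to (\ref{eq-claim})}
\label{tb1}
\begin{tabular}{|l|c|c|c|c|}
\hline
$(l_1,l_2)$ & $(1,1)$ & $(1,5)$ & $(5,1)$ & $(5,5)$\\ \hline\hline
$A^*(5)$ & 2 & 1 & 0 & 0\\ \hline
$\Delta(5)$ & 0 & 3 & 4 & 4\\ \hline
$\Delta(5)$, slotted time & 0 & 4 & 5 & 5\\ \hline
\end{tabular}
\end{table}

\subsection{Difficulty in Using Only the Length Tails}

The hypotheses behind (\ref{eq-claim}) in fact imply no nontrivial bound below the maximum packet length.

\begin{proposition}\label{pr-none}
Let $\bar F(x)>0$. The supremum of $P\{\Delta(t)>x\}$ over $t$ and over either of the following classes is $1$:

(a) flows with i.i.d.\ lengths of distribution $F$ and arrival times that may depend on the lengths;

(b) flows with deterministic arrival times and independent lengths whose tails are at most $\bar F$.
\end{proposition}

\begin{proof}
Choose $x'>x$ with $\bar F(x')>0$. For (a), let $J$ be the first index with $l_J>x'$. Send packets $1,\dots,J-1$ at time $1$, packet $J$ at time $t-x'$, and no others. As $t\to\infty$, packet $J$ finds the node empty with probability tending to one, and then $\Delta(t)=x'$.

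For (b), let $l_i'$ be i.i.d.\ with distribution $F$. Put $l_i=x'$ if $l'_i>x'$, and $l_i=\min\{l_i',(x'-x)/(2n)\}$ otherwise, so that $l_i\le l_i'$. Send $n$ packets at time $1$ and take $t=1+(x+x')/2$. If some packet has length $x'$, the first such packet starts before $t-x$ and ends after $t$. This has probability $1-F(x')^n$, which tends to one.
\end{proof}

We therefore restrict what arrival times may reveal about lengths, and we specify which length distributions are allowed.

\begin{definition}\label{def-na}
Let $\cL$ be a nonempty family of distributions on $(0,\infty)$. A flow is {\em nonanticipating with lengths in $\cL$}, or an {\em $\cL$-flow}, if there are $\sigma$-fields $\cH_1\subseteq\cH_2\subseteq\cdots$ such that $a_1,\dots,a_i$ and $l_1,\dots,l_{i-1}$ are $\cH_i$-measurable, and the conditional distribution $F_i$ of $l_i$ given $\cH_i$ belongs to $\cL$ almost surely.
\end{definition}

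With $\cL=\{F\}$, this covers i.i.d.\ lengths with any arrival times independent of them. It also covers sources that react to their earlier packets, such as paced and window-controlled sources. A larger family allows several packet types.

\section{Optimal Bounding Functions: The Single Flow Case} \label{sec-5}

Throughout this section, $0<R\le C$ and $\theta=C/R\ge1$. The {\em peak load} of a flow is the supremum over $t$ of the probability that the reference link is transmitting at time $t$.

\subsection{Stochastic Service Curve}

We first identify the packet that is responsible for a large deficit. Given $t$ and $x\ge0$, define
$$
v_i=R(t-s_i)-x,\qquad E_i=\{v_i>0,\ l_i>\theta(x+v_i)\}.
$$
Equivalently, $E_i=\{t-l_i/C<s_i<t-x/R\}$.

\begin{lemma}\label{lm-event}
The events $E_i$ are disjoint, and $\{\Delta(t)>x\}\subseteq\bigcup_iE_i$. Equality holds if $R=C$, or if $s_i=a_i$ for all $i$.
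\end{lemma}

\begin{proof}
On $E_i$ we have $s_i<t<V_i$, which gives disjointness. Induction on (\ref{eq-d}) and (\ref{eq-V}) shows that $d_i\le s_i+l_i/C\le V_i$. Let $i$ be the first index with $d_i>t$. Then $A^*(t)=\sum_{k<i}l_k$, so $\Delta(t)\le R(t-s_i)^+$ by Proposition \ref{pr-fluid}. If $\Delta(t)>x$, it follows that $v_i>0$. Since also $t<d_i\le s_i+l_i/C$, the event $E_i$ occurs.

In the two special cases, $d_i=s_i+l_i/C$ for all $i$. On $E_i$ we then have $d_{i-1}\le s_i<t<d_i\le V_i$, and so $\Delta(t)=R(t-s_i)>x$.
\end{proof}

A packet with $v_i=v>0$ causes a violation with probability at most $\bar F(\theta(x+v))$. For $0\le y\le v$, it occupies the reference link at time $t-(x+y)/R$ with probability $\bar F(v-y)$. The link holds only one packet at a time, so we try to dominate the first probability by a weighted sum of the second ones.

\begin{definition}\label{def-cover}
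A {\em cover} for $(\cL,\theta,x)$ is a finite measure $w$ on $[0,\infty)$ such that, for all $v\ge0$ and all $F\in\cL$,
\begin{equation}\label{eq-cover}
\int_{[0,v]}\bar F(v-y)\,w(dy)\ \ge\ \bar F(\theta(x+v)).
\end{equation}
The infimum of $|w|$ over all covers is denoted by $G_\theta(x)$.
\end{definition}

Let $W(v)=w([0,v])$, with $W(v)=0$ for $v<0$. The left side of (\ref{eq-cover}) equals $\int w((v-y,v])F(dy)$. Hence (\ref{eq-cover}) is the same as
\begin{equation}\label{eq-exc}
W(v)\ge\bar F(\theta(x+v))+\int W(v-y)F(dy).
\end{equation}

Our main result is that covers lose nothing.

\begin{theorem}\label{th-main}
Consider a work-conserving node of capacity $C$ serving a single flow. Let $0<R\le C$, $\theta=C/R$, $0<\rho\le1$ and $x\ge0$. Then
\begin{equation}\label{eq-main}
\sup P\{A\otimes\beta_R(t)-A^*(t)>x\}=\rho\,G_\theta(x),
\end{equation}
where the supremum is over all $t$ and all $\cL$-flows with peak load at most $\rho$. In particular, $G_\theta$ is the smallest bounding function with which the node provides $\beta_R$ to every $\cL$-flow. Moreover, a cover of mass $G_\theta(x)$ exists.
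\end{theorem}

\begin{proof}
{\em Step 1: every cover gives a bound.} Let $w$ be a cover and put $I_i=(v_i-l_i,v_i]$, which is empty if $a_i=\infty$. A point $y$ lies in $I_i$ exactly when the reference link is transmitting packet $i$ at time $t-(x+y)/R$. The intervals $I_i$ are therefore disjoint. Since $v_i$ is $\cH_i$-measurable, (\ref{eq-cover}) gives
\begin{align}
P\{E_i\mid\cH_i\}&=\one\{v_i>0\}\bar F_i(\theta(x+v_i))\nonumber\\
&\le E[w(I_i)\mid\cH_i].\label{eq-step1}
\end{align}
By Lemma \ref{lm-event} and Fubini's theorem,
$$
P\{\Delta(t)>x\}\le\int P\Big\{y\in\bigcup_iI_i\Big\}w(dy)\le\rho|w|.
$$

{\em Step 2: construction of a cover.} Put $W_0=0$. For $n\ge1$, let $W_n(u)=0$ for $u\le0$, and for $u>0$ let
\begin{align*}
W_n(u)&=\sup\{H_n(v,F):0<v\le u,\ F\in\cL\},\\
H_n(v,F)&=\bar F(\theta(x+v))+\int W_{n-1}(v-y)F(dy).
\end{align*}
By induction, $W_n(u)$ is non-decreasing in both $u$ and $n$. It is also at most $1$, because $\bar F(\theta(x+v))+F(v)\le1$. By monotone convergence, $W_\infty=\lim_nW_n$ satisfies (\ref{eq-exc}) for all $v>0$ and $F\in\cL$.

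Now take limits from the right. As $\bar F$ is right-continuous, bounded convergence shows that $W(v)=W_\infty(v+)$ satisfies (\ref{eq-exc}) for all $v\ge0$. Thus $W$ is the distribution function of a cover $w^*$, and
\begin{equation}\label{eq-mass}
|w^*|=\sup_{n,u}W_n(u).
\end{equation}

{\em Step 3: flows that approach $|w^*|$.} Fix $\epsilon>0$. For each $k\ge1$ we first choose a measurable rule that assigns to each $u>0$ a pair $(v,F)$ with $F\in\cL$,
\begin{equation}\label{eq-rule}
0<v\le u\quad\text{and}\quad H_k(v,F)\ge W_k(u)-2\epsilon .
\end{equation}
To do so, split $(0,\infty)$ into the finitely many intervals on which $\lfloor W_k/\epsilon\rfloor$ is constant. In each interval, choose a sequence of points such that every point of the interval is at least as large as one of them. For each chosen point $u'$, fix a pair with $0<v\le u'$ and $H_k(v,F)\ge W_k(u')-\epsilon$. Give $u$ the pair of the first chosen point $u'\le u$ in its interval. This rule satisfies (\ref{eq-rule}) and takes countably many values, each on a Borel set.

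Fix $n$, $u_1>0$ and any $t>(x+u_1)/R$. For $i=1,\dots,n$, as long as $u_i>0$, let $(v_i,F_i)$ be the pair that rule $n-i+1$ assigns to $u_i$. Send packet $i$ at time
$$
a_i=t-(x+v_i)/R,
$$
draw $l_i$ from $F_i$, and put $u_{i+1}=v_i-l_i$. Send no other packets. This defines an $\cL$-flow. Since $v_{i+1}\le v_i-l_i$, we have $a_{i+1}\ge a_i+l_i/R$. Hence $s_i=a_i$ for all $i$, the numbers $v_i$ agree with those of Lemma \ref{lm-event}, and $\{\Delta(t)>x\}=\bigcup_iE_i$.

Let $p_k(u)$ be the probability of this union when $n=k$ and $u_1=u$. Put $p_k(u)=0$ if $k=0$ or $u\le0$. Conditioning on the first length gives
$$
p_k(u)=\bar F(\theta(x+v))+\int p_{k-1}(v-y)F(dy),
$$
where $(v,F)$ is the pair that rule $k$ assigns to $u$. By (\ref{eq-rule}) and induction, $p_k\ge W_k-2k\epsilon$. So, by (\ref{eq-mass}), these flows have violation probabilities arbitrarily close to $|w^*|$. Step 1 with $\rho=1$ now shows that $|w^*|\le|w|$ for every cover $w$, that is, $|w^*|=G_\theta(x)$.

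Finally, run such a flow with probability $\rho$ and send nothing otherwise. The peak load is then at most $\rho$, and (\ref{eq-main}) follows.
\end{proof}

{\bf Remark:} By (\ref{eq-main}), $G_\theta$ is a supremum of tail functions. It is therefore non-increasing, right-continuous and at most $1$. We set $G_\theta(x)=1$ for $x<0$.

\subsection{Explicit Forms}

In this subsection, $\cL=\{F\}$ and $F$ has finite mean $\mu$. Write $\phi(v)=\bar F(\theta(x+v))$ and define
\begin{equation}\label{eq-Gamma}
\Gamma_\theta(x)=\sup_{u>0}\frac{\int_0^u\bar F(\theta(x+v))\,dv}{\int_0^u\bar F(v)\,dv}.
\end{equation}

\begin{theorem}\label{th-closed}
Let $\cL=\{F\}$ with $\mu<\infty$.

(i) For all $x\ge0$,
$$
\max\{\bar F(\theta x),\bar F_e(\theta x)/\theta\}\le\Gamma_\theta(x)\le G_\theta(x).
$$

(ii) If $F$ is NBU, then $G_\theta(x)=\bar F(\theta x)$. If $F$ is not NBU, then for $R=C$ the bound (\ref{eq-claim}) fails for some flow of two packets with i.i.d.\ lengths and deterministic arrival times. Thus $G_1=\bar F$ if and only if $F$ is NBU.

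(iii) If $F$ is DFR, then $G_1=\bar F_e$.

(iv) If $\kappa=\mu^{-2}\int y^2F(dy)$ is finite, then
$$
G_\theta(x)\le\bar F_e(\theta x)/\theta+\kappa\bar F(\theta x).
$$
If $F$ has unbounded support and $\bar F(x)/\bar F_e(x)\to0$, then $G_\theta(x)\sim\bar F_e(\theta x)/\theta$ as $x\to\infty$, even when $\kappa=\infty$.
\end{theorem}

\begin{proof}
(i) Integrating (\ref{eq-cover}) over $v\in[0,u]$ gives $\int_0^u\phi\le|w|\,m(u)$, which is the second inequality. For the first, let $u\to0$ and $u\to\infty$ in (\ref{eq-Gamma}).

(ii) If $F$ is NBU, then $\phi(v)\le\bar F(\theta x)\bar F(v)$. So an atom of mass $\bar F(\theta x)$ at $0$ is a cover, and it is optimal by (i).

Otherwise, $\bar F(x+u)>\bar F(x)\bar F(u)$ for some $x,u>0$. By right-continuity we may assume that $u$ is not an atom of $F$. Send two packets at times $t-(x+u)/C>0$ and $t-(x+\epsilon)/C$, where $0<\epsilon<u$. By Lemma \ref{lm-event},
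$$
P\{\Delta(t)>x\}\ge\bar F(x+u)+F(u-\epsilon)\bar F(x+\epsilon).
$$
As $\epsilon\to0$, the right side tends to $\bar F(x+u)+F(u)\bar F(x)$, which exceeds $\bar F(x)$.

(iii) Let $Q(v)$ be the probability that the forward recurrence time at $v\ge0$ exceeds $x$, and put $Q(v)=0$ for $v<0$. Conditioning on the first renewal gives
\begin{equation}\label{eq-renewal}
Q(v)=\bar F(x+v)+\int Q(v-y)F(dy),\quad v\ge0 .
\end{equation}
By Proposition \ref{pr-ren}(d), $Q$ is non-decreasing. Hence $Q(v+)$ is the distribution function of a cover $w$ that satisfies (\ref{eq-cover}) with equality. Integration over $v\ge0$ gives $|w|\mu=\mu\bar F_e(x)$. This cover is optimal by (i).

(iv) Since $\phi$ is non-increasing, Proposition \ref{pr-ren}(a) shows that $\phi(y)U(dy)$ is a cover. By Fubini's theorem,
$$
G_\theta(x)\le\int_{(\theta x,\infty)}U(l/\theta-x)\,F(dl).
$$
Proposition \ref{pr-ren}(c) gives the first claim. For the second, use (i) and the bound $U(y)\le(1+\epsilon)y/\mu+K_\epsilon$. By Proposition \ref{pr-ren}(a), this bound holds for each $\epsilon>0$ with some finite $K_\epsilon$.
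\end{proof}

{\bf Remark:} For $R=C$, the lower bound $\Gamma_1(x)$ needs only deterministic arrival times. Equation (\ref{eq-renewal}) holds for every $F$, and integrating it gives $\int_0^u\phi=\int_0^uQ(v)\bar F(u-v)dv$. So the essential supremum of $Q$ is at least $\Gamma_1(x)$. If $v$ is not an atom of $U$, a burst of $n$ packets at time $t-(x+v)/C$ has violation probability tending to $Q(v)$ as $n\to\infty$.

The explicit function $\Gamma_\theta$ equals $G_\theta$ in the NBU case, and in the DFR case with $\theta=1$. The next theorem determines how far apart the two can be, with no assumption on the shape or variance of $F$. It is proved in the appendix.

\begin{theorem}\label{th-gamma}
Fix $\theta\ge1$. Let $\cL=\{F\}$ with $\mu<\infty$, and suppose that $\Gamma=\Gamma_\theta(x)$ lies in $(0,1/(2\theta)]$. Then, for all $M>1$ and $0<\eta\le1$,
\begin{equation}\label{eq-log}
G_\theta(x)\le\Gamma\Big[8+\frac{2M}{\eta}+(1+\eta)\frac{\ln(1/\Gamma)}{\ln M}\Big].
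\end{equation}
Moreover, as $\gamma\downarrow0$,
\begin{equation}\label{eq-sharp}
\sup\{G_\theta(x):\Gamma_\theta(x)\le\gamma\}\sim\gamma\,\frac{\ln(1/\gamma)}{\ln\ln(1/\gamma)},
\end{equation}
where the supremum is over $x\ge0$ and all $F$ with finite mean.
\end{theorem}

\subsection{Stationary Flows}

Lemma \ref{lm-event} is also useful outside Definition \ref{def-na}. For stationary input, any dependence among lengths and arrival times can be allowed, and the node need not be in equilibrium. The proof uses the monotonicity argument of Loynes \cite{Loynes62}.

\begin{theorem}\label{th-stat}
Let the flow be the restriction to $(0,\infty)$ of a simple stationary marked point process on the real line. Suppose that its mean measure is $\lambda\,da\,F(dl)$, with $\lambda<\infty$ and $\mu<\infty$. Then, for all $t,x\ge0$,
$$
P\{\Delta(t)>x\}\le\frac{\lambda\mu}{C}\,\bar F_e(\theta x).
$$
\end{theorem}

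\begin{proof}
Fix a Borel set $D$ of lengths. Let $N(u)$ be the number of packets with $l_i\in D$ and $a_i\le u<s_i$, so that $E[N(u)]\le\lambda u$. For $h>0$, stationarity shows that $N(u+h)$ has the distribution that $N(u)$ would have if the reference link also admitted the arrivals in $(-h,0]$. By (\ref{eq-V}), admitting earlier packets cannot decrease any $s_i$. Hence $E[N(u+h)]\ge E[N(u)]$.

Among packets with length in $D$, the number with $s_i\in(u,u+h]$ equals the number with $a_i\in(u,u+h]$ plus $N(u)-N(u+h)$. Its mean is thus at most $\lambda hF(D)$. It follows that the mean measure of the points $(s_i,l_i)$ is at most $\lambda\,ds\,F(dl)$. By Lemma \ref{lm-event},
$$
P\{\Delta(t)>x\}\le\sum_iP\{E_i\}\le\lambda\int\Big(\frac lC-\frac xR\Big)^+F(dl),
$$
which is the stated bound.
\end{proof}

\section{Optimal Bounding Functions: The Case with Cross Traffic} \label{sec-6}

Let the crossing flow have the v.b.c.\ stochastic arrival curve $rt$, where $0\le r<C$. We take its bounding function $\bar F^c$ to be the tail of a finite random variable $B\ge0$. In this section,
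$$
C'=C-r,\qquad 0<R\le C',\qquad \theta=C'/R .
$$

\subsection{Reduction to a Single Flow}

A scheduler may use the length of a packet to decide when to start it. So Step 1 of the proof of Theorem \ref{th-main} does not apply to the actual start times. We compare the node instead with a {\em dedicated node} of capacity $C'$ that serves only the traversing flow. Let $A^{*0}=\Pi(Z_{C'})$ be its output and $\Delta^0=Z_R-A^{*0}$ its deficit.

\begin{lemma}\label{lm-cross}
Under any work-conserving scheduler, on every sample path and for every $b\ge B^c(t)$,
\begin{equation}\label{eq-cross}
\Delta(t)\le b/\theta+\Delta^0(t-b/C').
\end{equation}
\end{lemma}

\begin{proof}
We begin with the usual leftover service argument \cite{NetCal}. By continuity, $S(u)\le A(u-)$ and $S^c(u)\le A^c(u-)$. Let $t_0$ be the largest $u\in[0,t]$ at which both are equalities; it exists by left-continuity. The node transmits at rate $C$ on $(t_0,t]$, and
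$$
S^c(t)-S^c(t_0)\le A^c(t)-A^c(t_0-)\le r(t-t_0)+b .
$$
Hence, with $t'=t-b/C'$,
$$
S(t)\ge A(t_0-)+C'(t'-t_0)^+\ge Z_{C'}(t').
$$
The last inequality follows from the definition of $\otimes$ if $t'\ge t_0$, and from $Z_{C'}(t')\le A(t')$ otherwise. Since $\Pi$ is non-decreasing, $A^*(t)\ge A^{*0}(t')$. Finally, $Z_R(t)\le Z_R(t')+R(t-t')$ and $R(t-t')=b/\theta$.
\end{proof}

\subsection{Stochastic Service Curves}

We say that the traversing flow is an $\cL$-flow {\em given the cross traffic} if Definition \ref{def-na} holds with the whole process $A^c$ being $\cH_1$-measurable. This is the case when $A^c$ is independent of an $\cL$-flow and its $\sigma$-fields, since $A^c$ can then be added to every $\cH_i$. The condition also allows the arrival times of the two flows to be dependent.

\begin{theorem}\label{th-cross}
Under the assumptions of this section, the following hold for all $x\ge0$.

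(i) If the traversing flow is an $\cL$-flow, then for every work-conserving scheduler, every $t$ and any dependence between the two flows,
$$
P\{\Delta(t)>x\}\le\inf_{0\le y\le x}\{\bar F^c(\theta y)+G_\theta(x-y)\}.
$$

(ii) If it is an $\cL$-flow given the cross traffic, then for every work-conserving scheduler and every $t$,
\begin{equation}\label{eq-conv}
P\{\Delta(t)>x\}\le E[G_\theta(x-B/\theta)].
\end{equation}

(iii) The right side of (\ref{eq-conv}) equals the supremum of the left side over all $t$, all pairs of flows allowed in (ii), and all work-conserving schedulers, preemptive ones included.
\end{theorem}

\begin{proof}
(i) On the event $\{B^c(t)\le\theta y\}$, apply (\ref{eq-cross}) with $b=\theta y$. Then apply Theorem \ref{th-main} to the dedicated node at the deterministic time $t-b/C'$.

(ii) The time $t'=t-B^c(t)/C'$ is $\cH_1$-measurable. So (\ref{eq-step1}) holds for the dedicated node with $t'$ in place of $t$ and any fixed threshold $y\ge0$ in place of $x$. Condition on $\cH_1$, sum over $i$, and use the disjointness of the intervals $I_i$. This gives, almost surely,
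$$
P\{\Delta^0(t')>y\mid\cH_1\}\le G_\theta(y).
$$
For a regular conditional distribution, the inequality holds simultaneously for all rational $y$. It extends to all real $y$, because its left side is right-continuous and its right side is non-increasing. We may therefore take $y=x-B^c(t)/\theta$. By Lemma \ref{lm-cross},
$$
P\{\Delta(t)>x\}\le E[G_\theta(x-B^c(t)/\theta)].
$$
Since $B^c(t)$ is stochastically at most $B$, (\ref{eq-conv}) follows.

(iii) Let $B'$ be a function of $B$ that takes finitely many values and satisfies $0\le B'\le B$. Its value is drawn at time $0$. Put $t'=t-B'/C'$, with $t$ large, and let
$$
A^c(u)=ru+B'\one\{u\ge t'\},\qquad u\ge0 .
$$
Then $B^c(u)\le B'$ for all $u$, so this crossing flow has the required arrival curve. Give it preemptive priority. The traversing flow then sees capacity $C'$ until $t'$ and gets no service in $(t',t]$. Thus $A^*(t)=A^{*0}(t')$.

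Fix $\epsilon>0$ and put $y=x-B'/\theta$. For each value of $B'$ with $y\ge0$, use a flow from Step 3 of the proof of Theorem \ref{th-main} for which $\Delta^0(t')>y$ has probability at least $G_\theta(y)-\epsilon$. All its packets arrive before $t'$, and one large $t$ serves all values of $B'$. If $y<0$, send nothing before $t'$, so that $\Delta^0(t')=0>y$.

In both cases, send $N$ more packets at time $t'$, with independent lengths from one fixed member of $\cL$. The result is an $\cL$-flow given the cross traffic, and $\Delta^0(t')$ is unchanged. For large $N$, the added packets have total length at least $B'/\theta$ with probability at least $1-\epsilon$. On that event the reference link is busy throughout $[t',t)$, so $\Delta(t)=B'/\theta+\Delta^0(t')$. Therefore
$$
P\{\Delta(t)>x\}\ge E[G_\theta(x-B'/\theta)]-2\epsilon .
$$
Let $\epsilon\downarrow0$ and $B'\uparrow B$, and use the right-continuity of $G_\theta$.
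\end{proof}

{\bf Remark:} Let $R=C-r$ and $\cL=\{F\}$ with $F$ NBU. Then (i) and (ii) become $\bar F^c\otimes\bar F$ and $1-F^c*F$, where $F^c=1-\bar F^c$ and $*$ is the convolution of distributions. These are the two expressions in \cite[Theorem 4]{Jiang13}, which are thus valid for nonanticipating flows with NBU lengths.

\section{Examples} \label{sec-7}

\subsection{Single Flow}

\subsubsection{A packet length histogram}
Let $R=C$ and $\cL=\{F\}$, where $F$ gives probability $f_j$ to the integer length $j\in\{1,\dots,l_{\max}\}$. For an integer $0\le x<l_{\max}$, put $W(-1)=0$ and, for $k\ge0$,
$$
W(k)=\max\Big\{W(k-1),\ \bar F(x+k)+\sum_{j=1}^kf_jW(k-j)\Big\}.
$$
The function $W(\lfloor v\rfloor)$ satisfies (\ref{eq-exc}). By induction, the distribution function of any cover is at least $W(k)$ at $k$. The recursion stops increasing once $\bar F(x+k)=0$. Hence $G_1(x)=W(l_{\max}-x-1)$.

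For example, let packets have 64 bytes with probability $0.9$ and 1500 bytes with probability $0.1$. For integers $64\le x<1500$, the recursion gives
$$
G_1(x)=1-0.9^{\lceil(1500-x)/64\rceil}.
$$
This value is attained by a long burst at time $t-1499.5/C$, with $C$ in bytes per unit time. Table \ref{tb2} shows that both $\bar F$ and $\bar F_e$ are too small for this traffic.

\begin{table}[htb]
\centering
\caption{A mix of 64-byte and 1500-byte packets}
\label{tb2}
\begin{tabular}{|l|c|c|c|c|}
\hline
$x$ (bytes) & 500 & 750 & 1000 & 1250\\ \hline\hline
$\bar F(x)$ & 0.100 & 0.100 & 0.100 & 0.100\\ \hline
$\bar F_e(x)$ & 0.482 & 0.361 & 0.241 & 0.120\\ \hline
$\Gamma_1(x)$ & 0.635 & 0.566 & 0.465 & 0.303\\ \hline
$G_1(x)$ & 0.815 & 0.718 & 0.570 & 0.344\\ \hline
\end{tabular}
\end{table}

\subsubsection{Exponential lengths}
Let the lengths be i.i.d.\ exponential with mean $\mu$. Let the arrivals be an independent Poisson process whose intensity varies in time but never exceeds $\lambda<R/\mu$. This flow is a thinning of the input of an $M/M/1$ queue, so its peak load is at most $\lambda\mu/R$. Theorems \ref{th-main} and \ref{th-closed} give the bounding function
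$$
(\lambda\mu/R)\,e^{-\theta x/\mu},
$$
which is strictly smaller than $\bar F(x)$. For $R=C$, it is the exact tail of the deficit in the stationary $M/M/1$ queue with arrival rate $\lambda$.

\subsubsection{Pareto lengths}
The tail $\bar F(x)=(1+x)^{-\alpha}$, $\alpha>1$, is DFR. By Theorem \ref{th-closed},
$$
G_1(x)=(1+x)^{1-\alpha},\qquad G_\theta(x)\sim\theta^{-\alpha}x^{1-\alpha}.
$$
So (\ref{eq-claim}) is too small by the factor $1+x$. Lowering $R$ improves the constant, but no positive rate restores the exponent $\alpha$.

\subsection{With Cross Traffic}

Let the traversing flow be nonanticipating given the cross traffic, with exponential lengths of mean $1$. Let $\bar F^c(x)=e^{-\zeta x}$ with $0<\zeta<1$. The optimal bounding function (\ref{eq-conv}) is
$$
\frac{e^{-\zeta\theta x}-\zeta e^{-\theta x}}{1-\zeta}.
$$
It decays at rate $\zeta\theta$. The bound in Theorem \ref{th-cross}(i), which allows any dependence, decays at the smaller rate $\zeta\theta/(1+\zeta)$.

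\section{Discussion and Related Work} \label{sec-8}

The question studied here, the comparison of departures with virtual times, and the form of the two cross traffic bounds come from \cite{Jiang13}. Theorems \ref{th-main} and \ref{th-cross} replace $\bar F$ in the service curves of that paper by the optimal function for nonanticipating flows, and extend them to lower rates and to families of length distributions. We make no claim about the per-packet delay bounds of \cite{Jiang13}.

The closest other work is \cite{LBC12}. There, the transmitted part of the current packet is viewed as the age of a renewal process, which leads to the utilization times $\bar F_e$. For this to hold at all times, the start of the flow has to be suitably randomized. Packetization of exponentially bounded traffic is treated in \cite{BLC11}. Theorem \ref{th-stat} gives the bound of \cite{LBC12} for stationary input to an initially empty node, with no renewal structure. Theorem \ref{th-closed}(iii) shows that for DFR lengths $\bar F_e$ is optimal over all nonanticipating flows, while Table \ref{tb2} shows that it can fail for other lengths.

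If $R=C$, the lengths are i.i.d.\ and the node never idles, our problem concerns the overshoot of an ordinary renewal process. Bounds on its tail that are uniform in time are due to Lorden \cite{Lorden70} and Chang \cite{JChang94}. The estimate in Theorem \ref{th-closed}(iv) is of that type, and its new feature is that it holds under nonanticipating idling and for $R<C$. For ordinary renewal processes, the sufficiency of NBU is likewise classical \cite{BP75}, and our DFR cover is built from the theorem of Brown \cite{Brown80}. Bounds on the mean overshoot with dependent intervals are studied in \cite{KZ25}.

Steps 2 and 3 in the proof of Theorem \ref{th-main} follow the principle of positive dynamic programming that the value function is the least nonnegative supersolution \cite{Blackwell67}. Supersolutions have recently been used in \cite{Fan26} to refine workload and delay bounds for a given stationary queue. We are not aware of an earlier exact characterization such as (\ref{eq-main}) or Theorem \ref{th-cross}(iii), or of the estimate (\ref{eq-sharp}).

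\section{Conclusion} \label{sec-9}

We have determined the smallest bounding function with which a constant capacity node provides a linear service curve to all nonanticipating flows. For one length distribution and the full rate, it is the packet length tail exactly in the NBU case. With cross traffic as in Theorem \ref{th-cross}(ii), a convolution with this function is optimal over work-conserving schedulers.

Optimality here refers to whole classes of flows and schedulers, and smaller classes may admit smaller functions. In particular, we have not found the optimum for a general $F$ when arrival times are independent of lengths, or the optimum over non-preemptive schedulers. Nor do we claim that Theorem \ref{th-cross}(i) is optimal. Finally, the arrival time of a packet at a downstream node depends on its own length, so the network case needs more than Definition \ref{def-na}.

\section*{Appendix: Proof of Theorem \ref{th-gamma}}

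\subsection*{The upper bound}

Put $z=\theta x$ and $q=\bar F(z)=\phi(0)$. Since $\Gamma>0$, we have $q>0$. Theorem \ref{th-closed}(i) gives $q\le\Gamma\le1/2$, so $z>0$. It also gives $\bar F_e(z)\le\theta\Gamma\le1/2$, so $\mu\le2m(z)$.

The function $h(v)=m(v)/v$ is continuous and non-increasing on $(0,\infty)$, with limits $1$ at zero and $0$ at infinity. As $\bar F$ and $\phi$ are non-increasing,
\begin{equation}\label{eq-h}
\bar F(v)\le h(v),\qquad \phi(v)\le\frac1v\int_0^v\phi\le\Gamma h(v).
\end{equation}

Say that a measure {\em covers} a set if (\ref{eq-cover}) holds for all $v$ in that set. For $0<a<b\le\infty$, consider the measure with density $\phi(y)/m(a)$ on $[0,b)$. It covers $[a,b)$, because for $v$ in this interval
$$
\frac1{m(a)}\int_0^v\bar F(v-y)\phi(y)dy\ge\phi(v)\frac{m(v)}{m(a)}\ge\phi(v).
$$
By (\ref{eq-Gamma}), its mass is at most
\begin{equation}\label{eq-block}
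\Gamma\,m(b)/m(a).
\end{equation}
We cover $[0,\infty)$ by a sum of measures of four kinds.

1) Choose $v_0>0$ with $h(v_0)=q/(2\Gamma)$. By Proposition \ref{pr-ren}(a), the restriction of $qU$ to $[0,v_0]$ covers $[0,v_0]$. By Proposition \ref{pr-ren}(b), its mass is at most $2q/h(v_0)=4\Gamma$.

2) By (\ref{eq-block}), the set $[z,\infty)$ is covered with mass at most $2\Gamma$.

3) Put $K=2M/\eta$. By (\ref{eq-h}), an atom of mass $K\Gamma$ at $0$ covers every $v>0$ with $h(v)\le K\bar F(v)$.

4) It remains to cover
$$
D=\{v:v_0\le v\le z,\ h(v)\ge K\bar F(v)\}.
$$
By right-continuity, $D$ contains the limits of its decreasing sequences. Define $y_1=\min D$ and $y_{j+1}=\min(D\cap[2My_j,\infty))$, as long as these sets are nonempty. The intervals $[y_j,2My_j)$ together contain $D$. Since $y_j\in D$,
$$
m(2My_j)\le m(y_j)+2My_j\bar F(y_j)\le(1+\eta)m(y_j).
$$
By (\ref{eq-block}), each of these intervals is covered with mass at most $(1+\eta)\Gamma$. The same inequality gives
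$$
h(y_{j+1})\le h(2My_j)\le h(y_j)/M .
$$
On $D$ we have $q\le h\le q/(2\Gamma)$. So there are at most $1+\ln(1/\Gamma)/\ln M$ intervals.

Adding the four contributions proves (\ref{eq-log}).

Now let $\gamma$ be small and put $L=\ln(1/\gamma)$. If $\Gamma=0$, then $\phi=0$ and $G_\theta(x)=0$. If $0<\Gamma\le\gamma$, we may replace $\Gamma$ by $\gamma$ in (\ref{eq-log}), since the right side is increasing for $\Gamma\le1/e$. Taking $\eta=1/\ln L$ and $M=L/(\ln L)^3$ gives
$$
G_\theta(x)\le(1+o(1))\,\gamma L/\ln L,
$$
uniformly in $F$ and $x$.

\subsection*{The lower bound}

Let $\gamma$ be so small that $\delta=1/\ln L$ lies in $(0,1/2]$. Put
$$
n=\lfloor L/\ln L\rfloor,\qquad q=\frac{\gamma}{1+\delta},\qquad p_k=L^{1-k}.
$$
Then $q\le e^{-L}\le p_{n+1}$. Let $z_0=0$, $z_1=1$ and $z_k=2z_{k-1}/(\delta^2p_k)$ for $2\le k\le n$. Take $x=z_n/\theta$, so that $\phi(v)=\bar F(z_n+\theta v)$. Define $F$ by setting, for $1\le k\le n$,
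\begin{align*}
\bar F(v)&=p_k &&\text{if } z_{k-1}\le v<z_k,\\
\phi(v)&=qp_k &&\text{if } z_{k-1}\le v/(1+\delta)<z_k,
\end{align*}
and $\phi(v)=0$ for $v\ge(1+\delta)z_n$. This is a distribution on finitely many positive lengths, and $\bar F(z_k)\le p_k/L$ for $1\le k\le n$. Since $\phi(v)\le q\bar F(v/(1+\delta))$, we have $\int_0^u\phi\le q(1+\delta)m(u)$ for all $u$. Thus $\Gamma_\theta(x)\le\gamma$.

Let $J_k=[(1+\delta/2)z_k,(1+\delta)z_k)$. Its length is $\ell_k=\delta z_k/2$, and $\phi=qp_k$ on it. For $y\ge0$, define
$$
g_k(y)=\frac1{p_k\ell_k}\int_{J_k}\bar F(v-y)\one\{v\ge y\}dv .
$$
Averaging (\ref{eq-cover}) over $J_k$ shows that every cover $w$ satisfies
\begin{equation}\label{eq-g}
\int g_k\,dw\ge q,\qquad 1\le k\le n .
\end{equation}

We bound the sum of the functions $g_k$. For every $y$,
$$
g_k(y)\le\frac{m(\ell_k)}{p_k\ell_k}\le\frac{z_{k-1}+p_k\ell_k}{p_k\ell_k}\le1+\delta .
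$$
If $y\le\ell_k$, then $v-y\ge z_k$ on $J_k$, so $g_k(y)\le1/L$. If $y\ge(1+\delta)z_k$, then $g_k(y)=0$. The remaining ranges $(\ell_k,(1+\delta)z_k)$ are disjoint, because $\ell_k=z_{k-1}/(\delta p_k)\ge2z_{k-1}$ for $k\ge2$. Hence
$$
\sum_{k=1}^ng_k(y)\le1+\delta+n/L\le1+2\delta .
$$
Summing (\ref{eq-g}) over $k$ now gives
$$
G_\theta(x)\ge\frac{nq}{1+2\delta}=(1-o(1))\,\frac{\gamma L}{\ln L}.
$$
Together with the upper bound, this proves (\ref{eq-sharp}). \hfill$\square$

\end{document}
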